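# The Sample Complexity of Minimax Optimization with Coupled Expectation Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li and Lan showed that convex-concave minimax problems with expectation constraints can be solved at the rate $N^{-1/2}$ from $N$ samples, provided that each constraint involves only one player. We allow the $m$ constraints of the maximizing player to depend on both decisions. The problem is then nonconvex and NP-hard. We prove that it can nevertheless be solved globally from a number of samples that is independent of the dimension, and we determine this number up to an absolute constant:
$$\Theta\left(\frac1{\epsilon^2}\log\binom{m+\lceil\epsilon^{-2}\rceil}{m}\right).$$
The optimal rate is therefore $\sqrt{\log N/N}$ for one coupled constraint, and $(\log m/N)^{1/4}$ when $m\ge N$. The upper bound needs only second moments, and uses neither smoothness nor a constraint qualification. For fixed $m$, the optimal number of first-order oracle calls is $\epsilon^{-m-2}$ up to logarithms, and $\epsilon^{-m/2-2}$ under additive coupling with bounded multipliers. We also show that strong convexity-concavity restores the rate $N^{-1/2}$ up to logarithms, and we solve a class of non-separable pessimistic bi-level problems.

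## 1 Introduction

Stochastic gradient descent-ascent solves a convex-concave problem $\min_x\max_y\mathbb E[f(x,y,\xi)]$ to accuracy $O(N^{-1/2})$ in any dimension [13]. Yang, Li and Lan [20] proved that this rate survives when the feasible sets are also defined by data, through constraints $\mathbb E[h(x,\xi)]\le0$ and $\mathbb E[g(y,\xi)]\le0$. In their model, the choice of $x$ has no effect on what $y$ may do. For this reason, they treat pessimistic bi-level problems only when the lower-level objective is separable.

In this paper, we study the coupled problem
$$\min_{x\in\mathcal X,\ H(x)\le0}\ \ \max_{y\in\mathcal Y}\big\{F(x,y):\ G_j(x,y)\le0,\ j=1,\dots,m\big\}.\tag{1.1}$$
Here $F=\mathbb E[f(\cdot,\cdot,\xi)]$, $G_j=\mathbb E[g_j(\cdot,\cdot,\xi)]$ and $H=\mathbb E[h(\cdot,\xi)]\in\mathbb R^{m_1}$. The components of $H$ are convex, and $F,-G_1,\dots,-G_m$ are convex in $x$ and concave in $y$. This covers the constraints of [20], as well as linear and bilinear coupling. We call $x$ the leader and $y$ the follower.

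Two difficulties arise. First, the Lagrangian $F-\lambda^\top G$ is minimized over both $x$ and $\lambda$ but is not jointly convex in them. The search over penalty weights, which [20] set out to avoid, therefore comes back. Second, globally solving a sample average approximation (SAA) does not give a dimension-free method. SAA can need a sample size proportional to the dimension even for convex minimization [5, 16]. It is thus unclear whether (1.1) has any dimension-free rate, even with unlimited computation.

### 1.1 Motivating Applications

(A). *Robust Optimization with Decision-Dependent Uncertainty.* In the robust model of [20], data restrict an unknown parameter $y$. If an investment $x$ can shrink the uncertainty set, the restrictions become $\mathbb E[g_j(x,y,\xi)]\le0$.

(B). *Zero-Sum Games with Shared Budgets.* When the first mover consumes capacity that the second mover needs, one obtains constraints $\mathbb E[A(\xi)x+B(\xi)y-b(\xi)]\le0$. Jamming and network interdiction are examples [17].

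(C). *Pessimistic Bi-level Optimization.* A leader who sets tolls, payments or penalty weights changes the coefficients of the follower's objective. The follower's optimal set then moves with $x$. Section 3.2 treats this case.

### 1.2 Related Work

1. **Expectation-Constrained Optimization.** Besides [20], stochastic methods are known for convex programs [10], monotone variational inequalities [4], and online convex problems without Slater's condition [21]. The coupling considered in [4] is a joint convex feasible set with a variational solution concept, which differs from (1.1). The SAA bounds of [14] depend on the metric complexity of the feasible region. The bounds for hyper-parameter tuning in [9] use semi-algebraic structure.

2. **Minimax Problems with Coupled Constraints.** Tsaknakis, Hong and Zhang [17] proved that (1.1) is NP-hard even for linear constraints and a strongly convex-strongly concave objective. They also developed its duality theory and a notion of stationarity. Further hardness results appear in [3], and a stochastic proximal method for linear constraints in [23]. The closest global guarantees are due to Goktas and Greenwald [6] and Goktas, Prakash and Greenwald [7]. The latter give a bound of $\widetilde O(\epsilon^{-4})$ stochastic gradients, assuming smoothness, Slater's condition, and convexity of the inner maximum as a function of $x$. We make none of these three assumptions, but we require convexity of $F$ and $-G_j$ in $x$. We know of no earlier dimension-free sample bound for global solutions of (1.1).

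3. **Techniques.** Enumerating weight vectors with denominator $k$ comes from Maurey's method [15] and is standard in equilibrium computation [2, 11]. Those arguments approximate payoffs uniformly, which is not available here. We also use level formulations [10], the regret analysis of [13], validation runs [8], and truncation [12]. The linearization in Theorem 4.1(b) follows Vavasis [18], and the perturbation argument for Theorem 4.2 is related to [16, 22]. Our lower bounds use hinge functions as in [5] and the bandit argument of [1].

### 1.3 Contributions and Outline

Our results are expressed through
$$\mathcal E(m,\epsilon):=\log\binom{m+\lceil\epsilon^{-2}\rceil}{m}\le\min\Big\{m\log\big(1+\lceil\epsilon^{-2}\rceil\big),\ \lceil\epsilon^{-2}\rceil\log(m+1)\Big\}.$$

(i) We solve (1.1) globally with probability $1-\delta$ from $O(\epsilon^{-2}(\mathcal E+\log(1/\delta)))$ samples, and certify the worst-case value of the output (Theorem 3.4). The result extends to non-separable pessimistic bi-level problems (Corollary 3.5).

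(ii) We prove a lower bound that matches in $m$, $\epsilon$ and $\delta$ simultaneously (Theorem 5.1). It holds even for known linear constraints that satisfy Slater's condition.

(iii) We show that $e^{\Theta(\mathcal E)}$ oracle calls are necessary and sufficient. This number is polynomial in $m$ for fixed $\epsilon$. For fixed $m$, we find the exact exponent of $1/\epsilon$ (Theorems 4.1 and 5.2).

(iv) For strongly convex-strongly concave samples, we obtain the rate $N^{-1/2}$ up to logarithmic factors in $m$ and $N$ (Theorem 4.2).

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\Pi$ is the Euclidean projection. $\Delta_m$ is the set of probability vectors on $\{0,\dots,m\}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate any further dependence.

**Paper Organization:** Section 2 introduces the oracle and a level formulation. Section 3 presents the main algorithm, Section 4 treats structured problems, and Section 5 gives the lower bounds. All proofs are in the Appendix.

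## 2 Level Formulation and Sampling Oracle

**Assumption 2.1.** The sets $\mathcal X,\mathcal Y$ are nonempty, compact and convex, with diameters at most 1. The functions $F,-G_1,\dots,-G_m$ are convex-concave. Each $H_i$ is convex, and $H(x)\le0$ for some $x\in\mathcal X$.

The algorithm has access to independent copies of $\xi$, called *samples*. An *oracle call* specifies a point $(x,y)$ and one sample, new or previously used. It returns the values of $f,g_j,h_i$ and sampled partial subgradients $\widetilde\nabla$ of these functions (supergradients in concave variables).

**Assumption 2.2.** At every point, the sampled values and partial subgradients are unbiased. Each sampled partial subgradient of $f$, of each $g_j$, and of each $h_i$ has second moment at most 1. Moreover, $\mathbb E[f^2]\le1$, $\mathbb E[g_j^2]\le1$ for each $j$, and $\mathbb E\|h\|^2\le1$.

The constants are set to 1 by rescaling. Only the expected functions need to be convex-concave. Unlike [20], we use bounded domains and sampled values of $f$.

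**Evaluation metrics:** For $\tau\ge0$, let
$$V_\tau(x)=\max\{F(x,y):y\in\mathcal Y,\ G_j(x,y)\le\tau\ \ \forall j\},\qquad v_\tau=\inf\{V_\tau(x):x\in\mathcal X,\ H(x)\le0\}.$$
Since $|F|\le1$, we assign the value $-1$ to a maximum over the empty set. We call $\hat x$ an *$\epsilon$-solution* if
$$\max_iH_i(\hat x)\le\epsilon\quad\text{and}\quad V_0(\hat x)\le v_\epsilon+\epsilon.$$
A *certificate* for $\hat x$ is a number $\hat v$ with $V_0(\hat x)\le\hat v\le v_\epsilon+\epsilon$.

The output is evaluated under the follower's true constraints, and only the benchmark is relaxed. Compactness gives $v_\epsilon\downarrow v_0$ as $\epsilon\downarrow0$. We say that *multipliers are bounded by $\Lambda$* if there are an optimal $x^*$ and $\lambda^*\in\mathbb R^m_+$ such that
$$\|\lambda^*\|_1\le\Lambda,\qquad\max_{y\in\mathcal Y}\{F(x^*,y)-\lambda^{*\top}G(x^*,y)\}=v_0.$$
In that case $v_\epsilon\le v_0+\Lambda\epsilon$, so every $\epsilon$-solution satisfies $V_0(\hat x)\le v_0+(1+\Lambda)\epsilon$.

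Fix $\epsilon\in(0,1]$ and let $\mathcal V=\{-1+i\epsilon/4:i\in\mathbb Z\}\cap[-1,2]$. For a level $v\in\mathcal V$ and weights $\lambda\in\Delta_m$, put
$$A_0=F-v+\frac\epsilon2,\qquad A_j=\frac\epsilon2-G_j\ \ (j\ge1),\qquad A_\lambda=\sum_{j=0}^m\lambda_jA_j.$$
These functions are convex-concave, and their sampled versions $a_j$ satisfy $\mathbb E[a_j^2]\le9$. By the minimax theorem,
$$W_v(x):=\max_y\min_jA_j(x,y)=\min_{\lambda\in\Delta_m}\max_yA_\lambda(x,y).$$
Define
$$\Psi_{v,\lambda}(x)=\max\Big\{\max_yA_\lambda(x,y),\ \max_iH_i(x)\Big\},\qquad\Psi_v(x)=\max\Big\{W_v(x),\ \max_iH_i(x)\Big\}.$$
Terms involving $H$ are omitted when $m_1=0$. Each $\Psi_{v,\lambda}$ is convex, and $\Psi_v=\min_\lambda\Psi_{v,\lambda}$.

**Lemma 2.3.**

(a) If $\Psi_v(x)<\epsilon/2$, then $\max_iH_i(x)\le\epsilon$ and $V_0(x)\le v$.

(b) There is $v^\circ\in\mathcal V$ with $v^\circ\le v_\epsilon+\epsilon$ such that every level $v\ge v^\circ$ admits $\lambda\in\Delta_m$ with $\min_x\Psi_{v,\lambda}(x)\le0$.

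## 3 Shuffled Primal-Dual Algorithm

The method first builds a list of candidates and then tests them on fresh data. Throughout this section, $k$ is a positive integer and $\eta=k^{-1/2}$. Each candidate comes from one primal-dual pass, which uses a single function $A_{j_t}$ at step $t$.

**Algorithm 1 (Primal-dual pass).**

*Input:* a level $v$, indices $j_1,\dots,j_k$, and samples $\xi_1,\dots,\xi_k$.

Start from a fixed $(x_1,y_1,p_1)\in\mathcal X\times\mathcal Y\times\Delta_{m_1}$. For $t=1,\dots,k$, call the oracle at $(x_t,y_t,\xi_t)$ and set
$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\Big(x_t-\eta\Big[p_{t,0}\widetilde\nabla_xa_{j_t}+\sum_{i\ge1}p_{t,i}\widetilde\nabla h_i\Big]\Big),\\
y_{t+1}&=\Pi_{\mathcal Y}\big(y_t+\eta\widetilde\nabla_ya_{j_t}\big),\\
p_{t+1}&=\Pi_{\Delta_{m_1}}\big(p_t+\eta\,(a_{j_t},h)\big).
\end{aligned}$$
*Output:* $\bar x=\frac1k\sum_{t=1}^kx_t$.

The test must have a very small failure probability although only second moments are bounded. We therefore use the truncation $\operatorname{clip}(u)=u\min\{1,1/(\eta\|u\|)\}$.

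**Algorithm 2 (Validation).**

*Input:* a pair $(x,v)$, an integer $L$, and $9kL$ samples.

1. Let $n=kL$, fix $y_1\in\mathcal Y$, and let $\lambda_1\in\Delta_m$ be uniform. For $t=1,\dots,n$, call the oracle at $(x,y_t,\xi_t)$ and set
$$\hat a_{t,j}=\operatorname{clip}(a_j),\qquad d_t=\operatorname{clip}\Big(\sum_j\lambda_{t,j}\widetilde\nabla_ya_j\Big),$$
$$y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta d_t),\qquad\lambda_{t+1,j}\propto\lambda_{t,j}e^{-\eta\hat a_{t,j}}.$$
Put $\widehat W=\frac1n\sum_t\langle\lambda_t,\hat a_t\rangle$.
2. Split the remaining samples into $8L$ batches of size $k$. For each batch, compute the largest coordinate of the batch mean of $h(x,\xi)$. Let $\widehat H$ be a median of these numbers.

*Output:* $\widehat\Psi_v(x)=\max\{\widehat W,\widehat H\}$.

Let $\mathcal J$ be the set of nondecreasing sequences in $\{0,\dots,m\}^k$, so that $|\mathcal J|=\binom{m+k}{m}$.

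**Algorithm 3 (Shuffled primal-dual method).**

*Input:* $\epsilon$ and $\delta$. Set $k=\lceil(400/\epsilon)^2\rceil$, $R=\lceil\log_2(2/\delta)\rceil$ and $L=\lceil\log(6R|\mathcal V||\mathcal J|/\delta)\rceil$.

1. Repeat $R$ times, independently: draw $k$ samples and a uniform permutation $\pi$ of $\{1,\dots,k\}$. For every $(v,J)\in\mathcal V\times\mathcal J$, run Algorithm 1 on these same samples with $j_t=J_{\pi(t)}$, and record $(\bar x,v)$.
2. Draw $9kL$ fresh samples, and use them to run Algorithm 2 on every recorded pair. Accept $(x,v)$ if $\widehat\Psi_v(x)\le\epsilon/4$.

*Output:* an accepted pair $(\hat x,\hat v)$ with the smallest level, or an arbitrary pair if none is accepted.

### 3.1 Convergence Analysis

The first two lemmas use only convexity-concavity and the moment bounds of $A_0,\dots,A_m$. We will later apply them to other families with these properties.

**Lemma 3.1.** If $j_1,\dots,j_k$ are independent with law $\lambda$, and independent of the samples, then Algorithm 1 satisfies
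$$\mathbb E[\Psi_{v,\lambda}(\bar x)]\le\min_x\Psi_{v,\lambda}(x)+21\eta.$$

**Lemma 3.2.** Fix $v$ and $\lambda$. With probability at least $1/2$, one repetition of Step 1 of Algorithm 3 records a pair $(\bar x,v)$ with $\Psi_{v,\lambda}(\bar x)\le\min_x\Psi_{v,\lambda}(x)+42\eta$.

This is why the list size is independent of the dimension. The average of $k$ randomly chosen functions $A_j$ need not be uniformly close to $A_\lambda$ [5, 16]. However, a pass that visits them once, in random order, sees the approximation error only as martingale noise.

**Lemma 3.3.** Fix $(x,v)$ and let $L\ge1+\log(m+1)$. With probability at least $1-3e^{-L}$, Algorithm 2 satisfies $|\widehat\Psi_v(x)-\Psi_v(x)|\le34\eta$.

We can now state the main upper bound.

**Theorem 3.4.** Suppose Assumptions 2.1 and 2.2 hold. Let $m\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-solution $\hat x$ with certificate $\hat v$. It uses at most
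$$C\epsilon^{-2}\big(\mathcal E(m,\epsilon)+\log(1/\delta)\big)$$
samples and at most $e^{C\mathcal E(m,\epsilon)}\log^2(1/\delta)$ oracle calls.

At constant confidence, $N\ge2$ samples therefore give the accuracy
$$O\left(\min\left\{\sqrt{\frac{m\log N}{N}},\ \Big(\frac{\log(m+1)}{N}\Big)^{1/4}\right\}\right).$$

### 3.2 Pessimistic Bi-level Problems

Consider a lower-level objective
$$\widetilde G(x,y)=\widehat G(x)+\sum_{j=0}^rw_j(x)S_j(y),\qquad r\ge1,$$
where $w:\mathcal X\to\Delta_r$ is known and affine, and each $S_j=\mathbb E[s_j(\cdot,\xi)]$ is convex. Constant $w$ gives the separable case of [20]. Following the approximation used in [19], let $\mathcal M_\tau(x)$ be the set of $\tau$-minimizers of $\widetilde G(x,\cdot)$ on $\mathcal Y$, and put $\Phi_\tau(x)=\max_{y\in\mathcal M_\tau(x)}F(x,y)$. The lower-level optimal value is unknown.

**Corollary 3.5.** Let $\mathcal X,\mathcal Y,F,H$ satisfy Assumptions 2.1 and 2.2. Suppose that each $s_j$, and each function
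$$g_{y'}(x,y,\xi)=\sum_jw_j(x)\big(s_j(y,\xi)-s_j(y',\xi)\big),\qquad y'\in\mathcal Y,$$
satisfies the conditions imposed on $g_j$ in Assumption 2.2. Then $C\epsilon^{-2}(\mathcal E(r,\epsilon)+\log(1/\delta))$ samples suffice to find $\hat x$ such that, with probability at least $1-\delta$,
$$\max_iH_i(\hat x)\le\epsilon,\qquad\Phi_0(\hat x)\le\inf_{H(x)\le0}\Phi_{2\epsilon}(x)+2\epsilon.$$

## 4 Algorithms for Structured Problems

### 4.1 A Fixed Number of Coupled Constraints

For small $m$, a grid of weights is cheaper to search than $\mathcal J$. A coarser grid suffices when the coupling is *additive*, meaning that $G(x,y)=Q(y)-P(x)$. Linear constraints are of this form.

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold, and let $\ell=\log(2/(\epsilon\delta))$. Each of the following holds with probability at least $1-\delta$.

(a) For every $m\ge0$, an $\epsilon$-solution and a certificate can be found with $C_m\epsilon^{-m-2}\ell^3$ oracle calls.

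(b) If the coupling is additive and multipliers are bounded by a known $\Lambda$, an $\epsilon$-solution can be found with $C_{m,\Lambda}\epsilon^{-m/2-2}\ell^3$ oracle calls.

### 4.2 Strongly Convex-Strongly Concave Samples

Curvature does not remove the NP-hardness of (1.1) [17], but it removes the polynomial loss in the statistical rate.

Let $m_1=0$, $m\ge1$, and suppose multipliers are bounded by $\Lambda$. Put $b_0=f$ and $b_j=f-\Lambda g_j$. For $\lambda\in\Delta_m$, let $\hat\psi(\lambda)$ be the minimax value of the empirical mean of $\sum_j\lambda_jb_j$ over $N$ samples. Choose $\hat\nu$ to minimize $\hat\psi$ over
$$\Delta_m^{(n)}:=\Delta_m\cap\tfrac1n\mathbb Z^{m+1},\qquad n=\Big\lceil\sqrt{N/\log(m+1)}\Big\rceil.$$
Then run Algorithm 1 on $N$ fresh samples, with $b_j$ in place of $a_j$ and indices drawn independently from $\hat\nu$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold. Suppose also that, on an open convex neighborhood of $\mathcal X\times\mathcal Y$, every $b_j(\cdot,\cdot,\xi)$ is bounded by 1 in absolute value, is 1-Lipschitz, and is $\mu$-strongly convex-strongly concave, with $\mu\in(0,1]$. For $N\ge2$, the output satisfies
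$$\mathbb E[V_0(\bar x)]-v_0\le C\,\frac{\sqrt{\log(m+1)}\,\log N}{\mu\sqrt N}.$$

## 5 Lower Bounds

The following bounds apply to all randomized algorithms with a fixed budget. The sample bounds allow unlimited computation and full access to each sampled function.

**Theorem 5.1.** Let $m\ge1$, $\epsilon\le c$ and $\delta\le1/3$. An algorithm that finds an $\epsilon$-solution with probability at least $1-\delta$ on every instance satisfying Assumptions 2.1 and 2.2 needs at least
$$c\,\epsilon^{-2}\big(\mathcal E(m,\epsilon)+\log(1/\delta)\big)\ \text{ samples}\qquad\text{and}\qquad c\,\epsilon^{-2}e^{c\mathcal E(m,\epsilon)}\ \text{ oracle calls}.$$
This holds for instances with $m_1=0$, with $O(m\log(1/\epsilon))$ variables, and with known linear constraints that have Slater margin $c$ and multipliers bounded by 1. In higher dimension, the sample bound also holds when every sampled objective is a convex-concave quadratic.

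**Remark.** The rate $N^{-1/4}$ is not caused by bounding the constraints one at a time. Take the instance of Appendix D.2 with $m=2s_0\asymp\epsilon^{-2}$, and divide its constraints by $\sqrt m$. The feasible sets do not change. The constraint vector, its Jacobian (in Frobenius norm) and the multiplier then all have norm $O(1)$, as in [20]. Reaching $V_0(\hat x)\le v_0+2\epsilon$ still takes $c\epsilon^{-4}$ samples.

The next result shows that both exponents in Theorem 4.1 are exact. In particular, grid search over the weights is optimal for general coupling, up to logarithms.

**Theorem 5.2.** Let $m\ge1$ and $\epsilon\le c_m$. Finding an $\epsilon$-solution with probability $2/3$ requires $c_m\epsilon^{-m-2}$ oracle calls for known bilinear constraints, and $c_m\epsilon^{-m/2-2}$ calls for known linear constraints. In both cases, multipliers are bounded by 1.

Finally, concavity of the constraints in $x$ cannot be replaced by convexity.

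**Proposition 5.3.** Suppose that $m=1$ and that $G_1$ is allowed to be jointly convex. For $\epsilon\le c$ and $d\ge C$, finding an $\epsilon$-solution with probability $2/3$ on instances with $d$ variables requires $c\,d\,\epsilon^{-2}$ samples.

## 6 Conclusion

Coupling makes expectation-constrained minimax optimization nonconvex, yet its global sample complexity remains dimension-free and equals $\Theta(\epsilon^{-2}\mathcal E(m,\epsilon))$. The enumeration in our algorithm is expensive, and the oracle lower bounds show that such a cost is unavoidable in the worst case. We have not treated unbounded domains or optimized the logarithms in Section 4. We also leave open whether the rate $N^{-1/4}$ is necessary when every sample is convex-concave and the dimension is polynomial in $1/\epsilon$.

# Appendix

## A Proof of Result in Section 2

*Proof of Lemma 2.3.* (a) The bound on $H$ is immediate. If $G(x,y)\le0$, then $A_j(x,y)\ge\epsilon/2$ for all $j\ge1$. Since $W_v(x)<\epsilon/2$, this forces $A_0(x,y)<\epsilon/2$, that is, $F(x,y)<v$. If no such $y$ exists, then $V_0(x)=-1\le v$.

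(b) Choose $x^\circ$ with $H(x^\circ)\le0$ and $V_\epsilon(x^\circ)\le v_\epsilon+\epsilon/4$. Let $v^\circ$ be the smallest level that is at least $V_\epsilon(x^\circ)+\epsilon/2$. It exists because $|V_\epsilon|\le1$, and it is at most $v_\epsilon+\epsilon$.

Let $v\ge v^\circ$ and $y\in\mathcal Y$. If some $G_j(x^\circ,y)>\epsilon$, then $A_j(x^\circ,y)<0$. Otherwise $F(x^\circ,y)\le V_\epsilon(x^\circ)$, and $A_0(x^\circ,y)\le0$. Thus $W_v(x^\circ)\le0$. Weights attaining $W_v(x^\circ)$ give $\Psi_{v,\lambda}(x^\circ)\le0$. ∎

## B Proof of Results in Section 3

We write $\mathbb E_t$ for expectation conditional on the past before step $t$.

### B.1 Proof of Lemma 3.1

Consider a recursion $u_{t+1}=\Pi(u_t-\eta\gamma_t)$ on a convex set of diameter $D$, with $\mathbb E_t\gamma_t=\bar\gamma_t$ and $\mathbb E_t\|\gamma_t\|^2\le\sigma^2$. Expanding $\|u_{t+1}-u\|^2$ and summing gives, for every $u$ in the set,
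$$\sum_t\langle\gamma_t,u_t-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\gamma_t\|^2.\tag{B.1}$$
Put $e_t=\bar\gamma_t-\gamma_t$. Simultaneously for all $u$,
$$\sum_{t=1}^k\langle\bar\gamma_t,u_t-u\rangle\le\mathcal R:=\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\gamma_t\|^2+\Big|\sum_t\langle e_t,u_t-u_1\rangle\Big|+D\Big\|\sum_te_t\Big\|.$$
Here $\mathcal R\ge0$. Orthogonality of martingale differences yields
$$\mathbb E\mathcal R\le\big(D^2/2+\sigma^2/2+2D\sigma\big)\sqrt k.$$

The $x$- and $y$-updates have $D\le1$ and $\sigma=1$. The $p$-update has $D\le\sqrt2$ and $\sigma^2=10$. Hence
$$\mathbb E[\mathcal R_x+\mathcal R_y+\mathcal R_p]\le(3+3+15)\sqrt k.$$
Let $\ell_t(x)=(A_\lambda(x,y_t),H(x))$, a vector of convex functions indexed by $0,\dots,m_1$. For every $x\in\mathcal X$,
$$\begin{aligned}
k\Psi_{v,\lambda}(\bar x)&\le\max\Big\{\max_y\sum_tA_\lambda(x_t,y),\ \max_{i\ge1}\sum_tH_i(x_t)\Big\}\\
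&\le\max_{i\ge0}\sum_t\ell_{t,i}(x_t)+\mathcal R_y\\
&\le\sum_t\langle p_t,\ell_t(x_t)\rangle+\mathcal R_y+\mathcal R_p\\
&\le\sum_t\langle p_t,\ell_t(x)\rangle+\mathcal R_y+\mathcal R_p+\mathcal R_x.
\end{aligned}$$
The first and last inequalities use convexity in $x$, and the second uses concavity in $y$. Since $\langle p_t,\ell_t(x)\rangle\le\Psi_{v,\lambda}(x)$, taking expectations proves the lemma. ∎

### B.2 Proof of Lemma 3.2

For the analysis only, draw $k$ independent indices from $\lambda$, independently of $\pi$ and the samples. Sort them to obtain $J\in\mathcal J$. Given its multiset of values, an i.i.d. sequence is uniformly ordered. Therefore $(J_{\pi(1)},\dots,J_{\pi(k)})$ is again i.i.d. with law $\lambda$.

By Lemma 3.1 and Markov's inequality, the pass for this $J$ has error at most $42\eta$ with probability at least $1/2$. The algorithm runs the pass for every element of $\mathcal J$, so its list contains this output. ∎

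### B.3 Proof of Lemma 3.3

Suppose that an adapted sequence $X_t$ satisfies $|X_t|\le3/\eta$ and $\mathbb E_tX_t^2\le36$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process
$$\exp\sum_t\Big(\frac\eta3(X_t-\mathbb E_tX_t)-4\eta^2\Big)$$
is a supermartingale. Using $L/\eta=\eta n$, we obtain with probability at least $1-e^{-L}$
$$\sum_{t=1}^n(X_t-\mathbb E_tX_t)\le12\eta n+\frac{3L}\eta=15\eta n.\tag{B.2}$$

We have $\|u-\operatorname{clip}(u)\|\le\eta\|u\|^2$. Thus clipping changes the conditional mean of $a_j$ by at most $9\eta$, and that of the supergradient by at most $\eta$. Write $W=W_v(x)$, and let $(y^\dagger,\lambda^\dagger)$ be a saddle point of $(y,\lambda)\mapsto A_\lambda(x,y)$.

*Upper deviation.* Since $|\eta\hat a_{t,j}|\le1$,
$$\log\sum_j\lambda_{t,j}e^{-\eta\hat a_{t,j}}\le-\eta\langle\lambda_t,\hat a_t\rangle+\eta^2\sum_j\lambda_{t,j}\hat a_{t,j}^2.$$
The left sides telescope, and their sum is at least $-\log(m+1)-\eta\sum_t\langle\lambda^\dagger,\hat a_t\rangle$. Hence
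$$n\widehat W\le\frac{\log(m+1)}\eta+\sum_tX_t,\qquad X_t:=\langle\lambda^\dagger,\hat a_t\rangle+\eta\sum_j\lambda_{t,j}\hat a_{t,j}^2.$$
The bound $|X_t|\le\sum_j(\lambda_j^\dagger+\lambda_{t,j})|\hat a_{t,j}|$ gives $|X_t|\le2/\eta$ and $\mathbb E_tX_t^2\le36$. Also,
$$\mathbb E_tX_t\le A_{\lambda^\dagger}(x,y_t)+18\eta\le W+18\eta.$$
By (B.2), $\widehat W\le W+34\eta$ with probability at least $1-e^{-L}$.

*Lower deviation.* By (B.1),
$$n\widehat W\ge\sum_tX_t'-\frac1{2\eta},\qquad X_t':=\langle\lambda_t,\hat a_t\rangle+\langle d_t,y^\dagger-y_t\rangle-\frac\eta2\|d_t\|^2.$$
The bound $|X_t'|\le\sum_j\lambda_{t,j}|\hat a_{t,j}|+\frac32\|d_t\|$ gives $|X_t'|\le3/\eta$ and $\mathbb E_t(X_t')^2\le36$. Concavity in $y$ gives
$$\mathbb E_tX_t'\ge A_{\lambda_t}(x,y^\dagger)-11\eta\ge W-11\eta.$$
Applying (B.2) to $-X_t'$ shows that $\widehat W\ge W-27\eta$ with probability at least $1-e^{-L}$.

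*Leader's constraints.* By Chebyshev's inequality, each batch mean is within $2\eta$ of $H(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches have this property with probability at least $1-e^{-L}$. In that case $|\widehat H-\max_iH_i(x)|\le2\eta$. A union bound completes the proof. ∎

### B.4 Proof of Theorem 3.4

Since $\eta\le\epsilon/400$, we have $42\eta\le0.105\epsilon$ and $34\eta\le0.085\epsilon$.

By Lemmas 2.3(b) and 3.2, with probability at least $1-2^{-R}\ge1-\delta/2$, Step 1 records a pair $(x,v^\circ)$ with $\Psi_{v^\circ}(x)\le0.105\epsilon$.

The samples in Step 2 are independent of the $R|\mathcal V||\mathcal J|$ recorded pairs. By Lemma 3.3 and a union bound, all estimates are accurate to $0.085\epsilon$ with probability at least $1-\delta/2$.

On both events, $(x,v^\circ)$ is accepted, so $\hat v\le v^\circ\le v_\epsilon+\epsilon$. Moreover, $\Psi_{\hat v}(\hat x)\le0.335\epsilon$. Lemma 2.3(a) gives $\max_iH_i(\hat x)\le\epsilon$ and $V_0(\hat x)\le\hat v$.

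The algorithm uses $Rk+9kL$ samples and $R|\mathcal V||\mathcal J|(k+9kL)$ calls. Splitting a multiset into two parts shows that
$$\binom{m+n+n'}m\le\binom{m+n}m\binom{m+n'}m.\tag{B.3}$$
Hence $\log|\mathcal J|\le C\mathcal E(m,\epsilon)$. Since $|\mathcal V|\le13/\epsilon$ and $\mathcal E(m,\epsilon)\ge\log(1+\epsilon^{-2})$, both counts have the stated bounds. ∎

### B.5 Proof of Corollary 3.5

Fix $x^\circ$ with $H(x^\circ)\le0$ whose value $\Phi_{2\epsilon}(x^\circ)$ is within $\epsilon$ of the infimum. Apply Lemma 3.2 to the family $S_0,\dots,S_r$, with $y$ as the minimizing variable, no other variables, and weights $w(x^\circ)$. After $R$ repetitions, we obtain a list $\mathcal S$ of $R\binom{r+k}r$ points. With probability at least $1-\delta/2$, it contains a point $y^\circ\in\mathcal M_\epsilon(x^\circ)$.

For every $y'\in\mathcal S$, the function $G_{y'}(x,y)=\widetilde G(x,y)-\widetilde G(x,y')$ is affine in $x$ and convex in $y$. Run Algorithm 3 with this single coupled constraint and failure probability $\delta/(2|\mathcal S|)$. Use the same fresh samples for all $y'$, and return the output with the smallest certificate.

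Suppose that all runs succeed. For all $x$ and $y'$, we have $\mathcal M_0(x)\subseteq\{y:G_{y'}(x,y)\le0\}$. Thus each certificate bounds $\Phi_0$ at its output. Also, $\{y:G_{y^\circ}(x^\circ,y)\le\epsilon\}\subseteq\mathcal M_{2\epsilon}(x^\circ)$. Thus the certificate for $y^\circ$ is at most $\Phi_{2\epsilon}(x^\circ)+\epsilon$. The sample count follows from Theorem 3.4 and (B.3). ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 4.1

(a) Take an $\epsilon/50$-net of $\Delta_m$ in the $\ell_1$ norm, of size at most $C_m\epsilon^{-m}$. To test a level $v$, run Algorithm 1 independently $R$ times for each net point, drawing the indices from that point. Use $k=\lceil(400/\epsilon)^2\rceil$, and validate and accept the outputs as in Algorithm 3.

Let $v\ge v^\circ$. Since $|A_j|\le3$, Lemma 2.3(b) gives a net point $\lambda'$ with $\min_x\Psi_{v,\lambda'}(x)\le0.06\epsilon$. By Lemma 3.1, each of its runs has $\Psi_v(\bar x)\le0.165\epsilon$ with probability at least $1/2$. Such an output is accepted whenever its estimate is accurate to $0.085\epsilon$. At any level, an accepted output with an accurate estimate satisfies the hypothesis of Lemma 2.3(a).

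Bisect on $\mathcal V$, with fresh samples for each of the $O(\ell)$ tests. Choosing $R,L=O_m(\ell)$ makes all tests correct with probability at least $1-\delta$. Only levels below $v^\circ$ are then rejected, so the bisection ends at an accepted level that is at most $v^\circ$. Each test takes $C_m\epsilon^{-m}R(k+9kL)$ calls.

(b) Fix $(x_1,y_1)$. We may take $Q(y)=G(x_1,y)$ and $P(x)=G(x_1,y_1)-G(x,y_1)$. These functions are convex and can be sampled with a constant number of calls. Lipschitz continuity gives $|P_j|\le1$.

Let $\epsilon'=\epsilon/(2+\Lambda)$, and let $w$ range over a Euclidean $2\sqrt{\epsilon'}$-net of $[-1,\Lambda+1]^m$. The net has at most $C_{m,\Lambda}\epsilon^{-m/2}$ points. For each $w$, give the leader the variables
$$(x,\lambda,u)\in\mathcal X\times\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Lambda\}\times[-1,1]^m,$$
the constraints $H(x)\le0$ and $P(x)-u\le0$, and the objective
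$$F^w=F(x,y)-\lambda^\top Q(y)+\lambda^\top u+\tfrac14\|\lambda-u-w\|^2.$$
The last two terms equal $\frac14\|\lambda+u\|^2$ plus an affine function. Hence $F^w$ is convex in $(x,\lambda,u)$ and concave in $y$, and the follower has no expectation constraints.

After rescaling, part (a) with no coupled constraints solves each such problem to accuracy $\epsilon'$ in $C_{m,\Lambda}\epsilon^{-2}\ell^3$ calls, with total failure probability at most $\delta$. Return the output $(\hat x,\hat\lambda,\hat u)$ with the smallest certificate $\hat v$.

For the net point nearest to $\lambda^*-P(x^*)$, the feasible point $(x^*,\lambda^*,P(x^*))$ has value at most $v_0+\epsilon'$. Thus $\hat v\le v_0+2\epsilon'$. Since $P_j(\hat x)\le\hat u_j+\epsilon'$, every $y$ with $G(\hat x,y)\le0$ satisfies
$$F(\hat x,y)\le F(\hat x,y)-\hat\lambda^\top G(\hat x,y)\le\hat v+\Lambda\epsilon'\le v_0+\epsilon.$$
Hence $V_0(\hat x)\le v_0+\epsilon$, and also $\max_iH_i(\hat x)\le\epsilon'$. ∎

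### C.2 Proof of Theorem 4.2

We begin with a perturbation bound. Let $b_\omega$ be a random function with the properties assumed in the theorem, and let $z=(x,y)$ be the saddle point of its mean. Subdifferentiation commutes with expectation for convex Lipschitz functions on an open set. We can therefore select
$$\gamma_\omega\in\partial_xb_\omega(z)\times\partial_y(-b_\omega)(z)$$
with $\|\gamma_\omega\|^2\le2$ and $\langle\mathbb E\gamma_\omega,z'-z\rangle\ge0$ for all $z'\in\mathcal X\times\mathcal Y$.

Let $\widehat B$ be the mean of $l$ independent copies of $b_\omega$, and let $\hat z$ be its saddle point. Let $e$ be the corresponding empirical mean of $\gamma_\omega$ minus $\mathbb E\gamma_\omega$. For all $z'=(x',y')$,
$$\widehat B(x,y')-\widehat B(x',y)\le\|e\|\,\|z-z'\|-\frac\mu2\|z-z'\|^2.$$
Maximizing over $z'$ bounds the duality gap of $z$ for $\widehat B$. Taking $z'=\hat z$ makes the left side nonnegative. Consequently,
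$$|\widehat B(\hat z)-\widehat B(z)|\le\frac{\|e\|^2}{2\mu},\qquad\|\hat z-z\|\le\frac{2\|e\|}\mu,\qquad\mathbb E\|e\|^2\le\frac2l.\tag{C.1}$$

Let $B_j=\mathbb Eb_j$. Let $z(\lambda)$ and $\psi(\lambda)$ be the saddle point and value of $B_\lambda=\sum_j\lambda_jB_j$. The multiplier bound gives $\min_\lambda\psi(\lambda)\le v_0$. Also, $V_0(x)\le\max_yB_\lambda(x,y)$ for all $x$ and $\lambda$.

First apply (C.1) with $b_\omega=B_j$, where $j$ has law $\lambda$. For every $l\ge1$, it gives
$$\min_{\nu\in\Delta_m^{(l)}}\psi(\nu)\le\psi(\lambda)+\frac1{\mu l},\qquad\min_{\nu\in\Delta_m^{(l)}}\|z(\nu)-z(\lambda)\|^2\le\frac8{\mu^2l}.\tag{C.2}$$
We have $|\Delta_m^{(l)}|\le(m+1)^l$. Hence, at scale $r\le1$ in the supremum norm, the class
$$\{b_j(z(\lambda),\cdot):0\le j\le m,\ \lambda\in\Delta_m\}$$
has metric entropy at most $10\log(m+1)/(\mu r)^2$. Let $Z$ be the largest absolute deviation of the $N$-sample mean from the expectation over this class. Dudley's entropy bound, truncated at $N^{-1/2}$, gives
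$$\mathbb EZ\le\frac C{\sqrt N}\Big(1+\int_{N^{-1/2}}^1\frac{\sqrt{\log(m+1)}}{\mu r}\,dr\Big)\le C\frac{\sqrt{\log(m+1)}\,\log N}{\mu\sqrt N}.$$

Next apply (C.1) with $b_\omega=\sum_j\nu_jb_j(\cdot,\xi)$ and $l=N$, for each $\nu\in\Delta_m^{(n)}$. It gives
$$|\hat\psi(\nu)-\psi(\nu)|\le Z+\frac{\|e_\nu\|^2}{2\mu}.$$
McDiarmid's inequality yields $\mathbb P(\|e_\nu\|>\sqrt{2/N}+t)\le e^{-Nt^2/4}$. By a union bound, $\mathbb E\max_\nu\|e_\nu\|^2\le Cn\log(m+1)/N$. Together with (C.2), this shows
$$\mathbb E\psi(\hat\nu)\le v_0+\frac1{\mu n}+\frac{Cn\log(m+1)}{\mu N}+2\,\mathbb EZ.$$
Finally, Lemma 3.1 gives $\mathbb EV_0(\bar x)\le\mathbb E\psi(\hat\nu)+21/\sqrt N$. Substituting $n$ proves the claim when $N\ge\log(m+1)$. Otherwise the claim follows from $V_0-v_0\le2$. ∎

## D Proof of Results in Section 5

We construct instances whose diameters and root second moments are at most some $K\ge1$. Dividing the variables by $K$ and the functions by $K^2$ restores our normalization and replaces $\epsilon$ by $\epsilon/K^2$. The constant $K$ is absolute, except in Theorem 5.2, where it depends on $m$. By (B.3), this rescaling affects only the constants in our statements.

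### D.1 Lemma D.1 and Its Proof

Consider a deterministic instance with leader's set $\operatorname{conv}\{u_1,\dots,u_M\}$, objective $F^0$, and constraints $G$. Assume that the follower's problem is always feasible, and denote its value by $U$. We say that the instance has *$M$ wells* if the following conditions hold.

- **(W1)** For each $i$, there is $\lambda_i\ge0$ with $\|\lambda_i\|_1\le1$ and $\max_y(F^0-\lambda_i^\top G)(u_i,y)=0$.
- **(W2)** For every probability vector $p$, we have $U(\sum_ip_iu_i)\ge40\epsilon(1-\max_ip_i)$.

**Lemma D.1.** Let $M\ge8$, $\epsilon\le1/30$ and $\delta\le1/3$. An instance with $M$ wells gives rise to $M$ stochastic instances with the same constraints and $\lceil64\log M\rceil$ additional variables. Their diameters and root second moments exceed those of the original by at most an absolute constant. Finding an $\epsilon$-solution of each with probability $1-\delta$ requires $c\epsilon^{-2}\log(M/\delta)$ samples and $cM\epsilon^{-2}$ oracle calls.

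*Proof.* Let $n=\lceil64\log M\rceil$. Two random vectors in $\{\pm n^{-1/2}\}^n$ have inner product above $1/4$ with probability at most $e^{-n/32}$. Hence there are unit vectors $z_1,\dots,z_M$ with pairwise inner products at most $1/4$. Put
$$\phi_i(z)=\big(\langle z_i,z\rangle-0.8\big)_+.$$
Since $\|z_i+z_{i'}\|^2\le2.5<1.6^2$ for $i\ne i'$, at most one $\phi_i$ is positive at any point of the unit ball.

Let $\mathcal X=\operatorname{conv}\{(u_i,z_i):i\le M\}$ and $\beta=30\epsilon$. In instance $I\in\{1,\dots,M\}$, the sample $\xi\in\mathbb R^M$ has independent normal coordinates of variance 1. Coordinate $I$ has mean 0, and all others have mean $\beta$. Set
$$f((u,z),y,\xi)=F^0(u,y)+\sum_i\xi^{(i)}\phi_i(z),$$
using the zero subgradient wherever $\phi_i=0$. The added term is convex in expectation. Its value and sampled subgradient have second moments at most 2.

By (W1) and (W2), the point $(u_I,z_I)$ is optimal, $v_0=0$, and $v_\epsilon\le\epsilon$. An $\epsilon$-solution $(u,z)=\sum_ip_i(u_i,z_i)$ therefore has $V_0(u,z)\le2\epsilon$.

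By (W2), this inequality forces $p_i\ge0.95$ for some $i$, and then $\phi_i(z)\ge0.1$. If $i\ne I$, we would have $V_0(u,z)\ge3\epsilon$. Thus $i=I$, and the solution identifies $I$ as the unique index with $\phi_I(z)>0$.

*Samples.* The laws of $N$ samples under two different instances have Kullback-Leibler divergence $N\beta^2$. Fano's inequality gives
$$N\beta^2\ge\tfrac23\log M-\log2\ge\tfrac13\log M.$$
The Bretagnolle-Huber inequality, applied to two instances, gives $N\beta^2\ge\log(1/(4\delta))$. Together these imply $N\beta^2\ge\frac17\log(M/\delta)$.

*Oracle calls.* Each call reveals at most one coordinate of one sample. Suppose that the algorithm makes $T$ calls, and let $T_i$ count the distinct draws of coordinate $i$ that it sees. Let $\mathbb P_0$ be the law of its observations when every coordinate has mean $\beta$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\beta^2\mathbb E_0[T_i]/2$. By Pinsker's and Jensen's inequalities,
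$$\frac23\le\frac1M\sum_i\mathbb P_i(\text{output identifies }i)\le\frac1M+\frac\beta2\sqrt{\frac TM}.$$
Hence $T\ge M/\beta^2$. ∎

### D.2 Proof of Theorem 5.1

Let $\zeta_1,\dots,\zeta_M\in\mathbb R^m_+$ lie in the unit ball. Suppose that each has at most $s$ nonzero entries and that their pairwise squared distances are at least $\rho$. Put $u_i=(\zeta_i,\|\zeta_i\|^2)$ and $\alpha=s^{-1/2}$.

The leader chooses $u=(\zeta,t)\in\operatorname{conv}\{u_i\}$. The follower chooses $y$ in the unit ball of $\mathbb R^m$ and $y_0\in[0,1]$. Define
$$F^0=\frac\alpha2\big(t-\|y\|^2\big)-y_0,\qquad G_j=\zeta^{(j)}-y^{(j)}-y_0.$$
The point $(y,y_0)=(\zeta,1)$ has Slater margin 1.

The vector $\lambda_i=\alpha\zeta_i$ satisfies $\|\lambda_i\|_1\le1$. At $u_i$,
$$F^0-\lambda_i^\top G=-\frac\alpha2\|y-\zeta_i\|^2-\big(1-\|\lambda_i\|_1\big)y_0,$$
which proves (W1). The feasible point $(y,y_0)=(\zeta,0)$ gives
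$$U\Big(\sum_ip_iu_i\Big)\ge\frac\alpha2\big(t-\|\zeta\|^2\big)=\frac\alpha4\sum_{i,i'}p_ip_{i'}\|\zeta_i-\zeta_{i'}\|^2\ge\frac{\alpha\rho}4\big(1-\max_ip_i\big).$$
Thus (W2) holds whenever
$$\rho/\sqrt s\ge160\epsilon.\tag{D.1}$$

We now choose the points. For $q\ge2$, the Gilbert-Varshamov bound provides $M\ge q^{s/6}$ words in $\{1,\dots,q\}^s$ with pairwise Hamming distances at least $s/4$. Here we use that the $q$-ary entropy of $1/4$ is at most $5/6$. Let $s_0=\lfloor(4000\epsilon)^{-2}\rfloor$, which is positive for small $\epsilon$.

*Case $m\le2s_0$.* Take $s=m$ and $q=\lfloor2(2s_0/m)^{1/4}\rfloor$, and divide each word by $q\sqrt s$. We may take $\rho=1/(4q^2)$. Then $\rho/\sqrt s\ge1/(16\sqrt{2s_0})\ge160\epsilon$.

*Case $m>2s_0$.* Take $s=s_0$ and $q=\lfloor m/s_0\rfloor$. Replace each letter by the corresponding coordinate vector of $\mathbb R^q$, divide by $\sqrt s$, and pad with zeros. We may take $\rho=1/2$, and (D.1) again holds.

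For integers $1\le l\le l'$, we have $\log\binom{l+l'}l\le l\log(2el'/l)$. Apply this with $(l,l')=(m,2s_0)$ in the first case and $(l,l')=(s_0,m)$ in the second. In both cases $l=s$ and $l'/l\le q^4$, so
$$\log\binom{m+s_0}m\le s\log(2eq^4)\le7s\log q\le42\log M.$$
By (B.3), $\log M\ge c\,\mathcal E(m,\epsilon)$. In particular, $M\ge8$ for small $\epsilon$. Also, $\log M\le s\log q=O(m\log(1/\epsilon))$. Lemma D.1 now gives both lower bounds and the bound on the number of variables.

For the last assertion, modify Lemma D.1 as follows. Let $z_i$ be the coordinate vectors of $\mathbb R^M$. Give the follower an extra variable $w$ in the unit ball of $\mathbb R^M$, and use
$$f=F^0+\sum_i\xi^{(i)}z^{(i)}w^{(i)}.$$
Every sample is a convex-concave quadratic, and the second moments remain bounded by an absolute constant. Now $z=p$, and
$$V_0(u,z)=U(u)+\beta\Big(\sum_{i\ne I}p_i^2\Big)^{1/2}.$$
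As before, $v_\epsilon\le\epsilon$, and $V_0\le2\epsilon$ forces $p_I\ge0.95$. The argument for the sample bound applies unchanged. ∎

### D.3 Proof of Theorem 5.2

*Linear constraints.* Use the construction of D.2 with $s=m$ and all $M=q^m$ points of $\{1,\dots,q\}^m/(q\sqrt m)$. Here $\rho=1/(mq^2)$, so (D.1) holds for $q=\lfloor(160m^{3/2}\epsilon)^{-1/2}\rfloor$. Lemma D.1 gives $c_m\epsilon^{-m/2-2}$ calls.

*Bilinear constraints.* Let the leader choose $m$ probability vectors $u^1,\dots,u^m\in\mathbb R^q$. This set has $M=q^m$ vertices, indexed by tuples $(l_1,\dots,l_m)$. Let the follower choose $y^1,\dots,y^m$ in the unit ball of $\mathbb R^q$. Define
$$F^0=\frac1m\sum_{j=1}^m\sum_{l=1}^q\frac lq\,u_l^jy_l^j,\qquad G_j=\langle u^j,y^j\rangle.$$
The diameters, values and gradients are bounded independently of $q$.

At the vertex $(l_1,\dots,l_m)$, the multipliers $l_j/(qm)$ make the Lagrangian vanish identically. They sum to at most 1, so (W1) holds.

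The follower's problem separates over $j$ and is strictly feasible. Duality gives $U=\frac1m\sum_jD_j$, where
$$D_j=\min_{\tau\ge0}\Big(\sum_l(u_l^j)^2(l/q-\tau)^2\Big)^{1/2}.$$
For a minimizing $\tau$, let $l_j\in\{1,\dots,q\}$ be nearest to $q\tau$. Every other $l$ satisfies $|l-q\tau|\ge|l-l_j|-1/2$. By Cauchy-Schwarz,
$$1-u^j_{l_j}=\sum_{l\ne l_j}u_l^j\le qD_j\Big(2\sum_{r\ge1}(r-\tfrac12)^{-2}\Big)^{1/2}=\pi qD_j.$$
Any distribution $p$ on the vertices with mean $u$ has marginals $u^1,\dots,u^m$. A union bound therefore gives
$$1-\max_ip_i\le\sum_j(1-u^j_{l_j})\le\pi qm\,U(u).$$
Thus (W2) holds for $q=\lfloor1/(40\pi m\epsilon)\rfloor$. Lemma D.1 gives $c_m\epsilon^{-m-2}$ calls. ∎

### D.4 Proof of Proposition 5.3

Let $u_i=z_i$ be the unit vectors from Lemma D.1. Let the follower choose $y$ in the unit ball of $\mathbb R^n$ and $y_0\in[0,1]$. Set
$$F^0=\tfrac12\big(1-\|y\|^2\big)-y_0,\qquad G_1=\|u-y\|-y_0.$$
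The constraint is jointly convex. At $u_i$,
$$F^0-G_1\le1-\|y\|-\|u_i-y\|\le0,$$
with equality at $y=u_i$. This proves (W1). The feasible point $(y,y_0)=(u,0)$ gives
$$U(u)\ge\tfrac12\big(1-\|u\|^2\big)=\tfrac12\sum_{i\ne i'}p_ip_{i'}\big(1-\langle u_i,u_{i'}\rangle\big)\ge\tfrac38\big(1-\max_ip_i\big).$$
This proves (W2) for small $\epsilon$. The resulting instances have $O(\log M)$ variables, so we may take $\log M\ge cd$. Lemma D.1 completes the proof. ∎
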